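# Facets of Quadratic Chvátal Rank for the Planar Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended and 3-star subdivision facets of the planar subgraph polytope have coefficients in {0,1,2} and follow from the Kuratowski inequalities by one round of Chvátal–Gomory cuts. This paper shows how far such inequalities are from a complete description, even for graphs one edge away from planarity. We construct cubic graphs on $n$ nodes, planar after the deletion of one edge, that have a facet requiring $\Omega(n^2)$ rounds. The bound persists if all valid inequalities with coefficients up to $2^{cn}$ are given at the start, for a constant $c>0$, and its order is best possible. We also show that every list of positive integers occurs among the coefficients of a facet for some cubic graph with crossing number one. Finally, we bound from below the size of branch-and-cut trees that branch on edges, in terms of the coefficients and the rank of their cuts.

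**keywords:** planar subgraph polytope, Chvátal rank, branch-and-cut, triangle dissection

## 1 Introduction

In graph drawing and in facility layout one often has to replace a weighted graph by a planar subgraph that is as heavy as possible. The leading exact method for this problem is the branch-and-cut scheme of Jünger and Mutzel [10, 11]. Its basic cuts are the Kuratowski inequalities, which require the deletion of an edge from every subdivision of $K_5$ or $K_{3,3}$. Jünger and Mutzel also found further facets of the planar subgraph polytope, among them the Möbius ladder inequalities, whose coefficients grow linearly with the number of nodes. Chimani and Wiedera [3] later strengthened the formulation with variables for short cycles.

Our starting point is the work of Hicks [9], who obtained nine types of facets by attaching legs to Kuratowski subdivisions. His facets have coefficients in {0,1,2}, and the coefficient 2 marks the edges whose deletion alone makes the support graph planar. Such inequalities are Chvátal–Gomory cuts of the Kuratowski inequalities [1]. Hicks proposed the coefficients {0,1,2,3} as the next case. One may ask how large the coefficients, and how many the rounds of cuts, must become before this program is complete. We ask this for the graphs that are closest to planar, those with a planarizing edge.

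We show that for these graphs the worst-case number of rounds is $\Theta(n^2)$, where $n$ is the number of nodes. The lower bound is attained by cubic graphs, and it is unaffected by adding every valid inequality with coefficients up to $2^{cn}$. Large coefficients appear even earlier. On cubic graphs with crossing number one they can be exponential in $n$, and any finite list of them can be prescribed.

We know of no earlier lower bound on the Chvátal rank of this polytope. Chvátal, Cook and Hartmann [5] gave bounds that are linear in the number of nodes for several other combinatorial polytopes. For arbitrary polytopes in $[0,1]^d$, Eisenbrand and Schulz [7] proved the upper bound $O(d^2\log d)$, which Del Pia [6] recently improved to $O(d^2)$. Rothvoß and Sanità [13] reached $\Omega(d^2)$ with a specially built relaxation of a knapsack polytope. Our examples show that the Kuratowski relaxation, whose coefficients are 0 and 1, already has this largest possible order.

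From [13] we take the method of following a point along a line segment and showing that every integer vector that cuts it off is long. What is new here is the family of graphs, which comes from dissections of triangles, and the counting argument that makes the method apply to them. Treating the side lengths of such dissections by linear equations goes back to Tutte [14]. Our facets for a single triangle are Steiner tree inequalities with three terminals in the planar dual. The smallest case of Theorem 1 corresponds to an odd-hole inequality of Chopra and Rao [4]. Exponential coefficients for directed Steiner polyhedra were found by Fischetti [8].

Section 2 fixes notation. Section 3 constructs the graphs and the facets with one crossing. Section 4 proves the quadratic bound, Section 5 applies it to branch-and-cut, and Section 6 lists open questions. Undefined graph theory terms follow West [15].

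## 2 Preliminaries and Chvátal Rank

All graphs are simple. A set $D\subseteq E(G)$ is *planarizing* if $G-D$ is planar. An edge $e$ of a nonplanar graph is *planarizing* if $\{e\}$ is. The planar subgraph polytope $P_{pl}(G)$ is the convex hull of the incidence vectors $x$ of the planar subgraphs of $G$.

We work with $y=\mathbf 1-x$, which maps $P_{pl}(G)$ onto the convex hull $Q(G)$ of the incidence vectors of planarizing sets. This substitution preserves facets, sizes of coefficients and Chvátal–Gomory cuts. Both polytopes are full dimensional. The *Kuratowski relaxation* consists of the points $y\in[0,1]^{E(G)}$ with $y(E(K))\ge1$ for every subdivision $K$ of $K_5$ or $K_{3,3}$ in $G$.

The *closure* of a polytope $P$ is the set of points that satisfy $a^Ty\ge\lceil b\rceil$ whenever $a$ is integral and $a^Ty\ge b$ is valid for $P$. The *Chvátal rank* of $P$ is the number of closures needed to reach its integer hull.

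Let $F$ be a 0/1 polytope and $p\ge1$. We write $F^{p,0}$ for the polytope defined by all inequalities that are valid for $F$ and have integer coefficients of absolute value at most $p$. The right-hand sides are unrestricted. We write $F^{p,t+1}$ for the closure of $F^{p,t}$. All of these polytopes contain $F$. Notice that $Q(G)^{1,0}$ lies in the Kuratowski relaxation, and that $Q(G)^{2,0}$ satisfies the Euler inequalities and all the facets of [9].

**Lemma 1** *Let $F$ and $Q$ be 0/1 polytopes with $F\times\{v\}\subseteq Q$ for some 0/1 vector $v$, possibly empty. Then $F^{p,t}\times\{v\}\subseteq Q^{p,t}$ for all $p$ and $t$.*

**Proof:** Substituting $v$ in an inequality with integer coefficients keeps the remaining coefficients and shifts the right-hand side by an integer. This gives the case $t=0$. An integer shift commutes with rounding, so the rest follows by induction. □

The next lemma is ordinary sequential lifting [12, Section II.2.1].

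**Lemma 2** *Let $S\subseteq E(G)$, and let $F\subseteq\mathbb R^S$ be the convex hull of the incidence vectors of the planarizing subsets of $S$. Suppose that $F$ is full dimensional and has a facet $\ell^Ty\ge\delta$ with integer data. Then $Q(G)$ has a facet $c^Ty\ge\delta$ with $c$ integral and equal to $\ell$ on $S$. If $H$ contains a subdivision of $G$, then $Q(H)$ has a facet with integer coefficients in which, for every $e\in S$, an edge on the leg of $e$ has coefficient $\ell_e$.*

**Proof:** Choose one edge on the leg of each $e\in S$. Fix the other variables of the subdivision at 0 and the variables outside it at 1. The resulting face of $Q(H)$ is a copy of $F$.

Release the fixed variables one at a time, starting with those at 0. Each released variable can take its other value, because supersets of planarizing sets are planarizing and a single edge is planar. Lifting therefore yields a facet at each step, and the new coefficient is a difference of two integers. Releasing a variable fixed at 0 does not change the right-hand side, which gives the statement for $H=G$. □

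## 3 Facets from Dissected Triangles

Fix a positive integer $L$ and consider the triangle with corners $O=(0,0)$, $A=(L,0)$ and $B=(0,L)$. A *dissection* divides it into finitely many convex polygons, called *cells*, with integer corners and with sides parallel to those of the triangle. The corners of the cells are its *points*. They divide the sides of the cells into *segments*. We regard a dissection as a plane graph on its points and segments.

For a point $(f,g)$ put $\lambda_A=f$, $\lambda_B=g$ and $\lambda_O=L-f-g$. Along a segment $e$, one of these three functions is constant and the other two change by $+\ell_e$ and $-\ell_e$. We call the positive integer $\ell_e$ the *length* of $e$. A point is *reached* by a set $D$ of segments if $D$ joins it to $O$. In particular, $O$ is always reached.

**Lemma 3** *If $D$ reaches $(\alpha,0)$ and $(0,\beta)$, then $\ell(D)\ge\alpha+\beta$.*

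**Proof:** The set $D$ contains three edge-disjoint paths, possibly trivial, from some point $(f,g)$ to $O$, $(\alpha,0)$ and $(0,\beta)$. Their lengths are at least $f+g$, $\alpha-f$ and $\beta-g$. □

### 3.1 Chains

A *chain* is a sequence $\Delta_0,\dots,\Delta_r$ with $r\ge2$. Each term is either a dissection, always with the same $L$, or a symbol called a *stop*. The first and last terms are stops. By convention a stop has the single point $O$ and no segments. The graph $G$ of the chain is built in three steps.

*Step 1.* On a horizontal line, called the *rail*, place from left to right
$$s,\ J_0,\ z_0,\ J_1,\ z_1,\ \dots,\ J_r,\ z_r,\ J_{r+1},\ s'.$$
Here $s$, $s'$ and the $z_i$ are nodes, and the $J_i$ are disjoint copies of the interval $[0,L]$. If $\Delta_i$ is a dissection, also place a node $z_i^-$ between $J_i$ and $z_i$, and a node $z_i^+$ between $z_i$ and $J_{i+1}$. Step 2 puts more nodes inside the intervals, and consecutive nodes of the rail are adjacent. Add a path $sw_0\cdots w_rs'$, which closes the rail into a cycle $C$. Add the *spokes* $w_iz_i$ and the edge $ss'$.

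*Step 2.* Attach a network $N_i$ for each term. If $\Delta_i$ is a stop, then $N_i$ is one edge from position $1/3$ of $J_i$ to position $L-1/3$ of $J_{i+1}$. If $\Delta_i$ is a dissection, then $N_i$ has a node for each cell and a *cap* node adjacent to $z_i^-$ and $z_i^+$. It also has one edge for each segment, as follows.

- An inner segment gives an edge between its two cells.
- A segment on $AB$ gives an edge from its cell to the cap.
- The segment from $(\alpha,0)$ to $(\alpha',0)$, where $\alpha<\alpha'$, gives an edge from its cell to position $\alpha+1/3$ of $J_i$.
- The segment from $(0,\beta)$ to $(0,\beta')$, where $\beta<\beta'$, gives an edge from its cell to position $L-\beta-1/3$ of $J_{i+1}$.

We identify each segment with its edge. The network is the plane dual of $\Delta_i$ with the outer node opened up, and it meets the rail in the order of the walk $O,A,B,O$ around the triangle. Hence it can be drawn on one side of the rail. Draw $N_i$ above the rail for odd $i$ and below it for even $i$.

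*Step 3.* Split every node of degree more than three into a tree of nodes of degree three, preserving this drawing.

The resulting graph $G$ is cubic. A cell with $d$ segments becomes $d-2$ nodes, and a cap with $d$ segments becomes $d$ nodes. Thus
$$|V(G)|=2+4(r+1)+2(\text{number of segments}-\text{number of cells}).\tag{1}$$
The graph $G-ss'$ is planar: draw the spoke $w_iz_i$ on the side of $C$ opposite to $N_i$. Spokes and networks then alternate along each side of $C$ without meeting.

For $1\le i\le r$, a set $D$ of segments *opens junction $i$ at $(\beta,\alpha)$* if it reaches the point $(0,\beta)$ of $\Delta_{i-1}$ and the point $(\alpha,0)$ of $\Delta_i$.

**Lemma 4** *Let $D$ be a set of segments of the chain.*

*(a) If $D$ opens every junction at some pair with $\alpha+\beta=L$, then $G-D$ is planar.*

*(b) If $G-D$ is planar, then $D$ opens every junction at some pair with $\alpha+\beta\ge L$, and $\ell(D)\ge rL$.*

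*In particular, $G$ is nonplanar and $ss'$ is a planarizing edge.*

**Proof:** Let $N$ be the plane graph formed by the rail and the networks. We first show the following.

$(*)$ *$G-D$ is planar if and only if, for every $1\le i\le r$, the rail between $z_{i-1}$ and $z_i$ contains a cut edge of $N-D$.*

Suppose that such cut edges exist. Choose one for each $i$, and remove them from $N-D$ together with $s$ and $s'$. Let $H_i$ be the component containing $z_i$. Any other component is a planar component of $G-D$ and can be ignored.

Exactly three edges of $G-D$ leave $H_i$, namely two rail edges and a spoke. Their other ends are connected in $G-D-ss'$ outside $H_i$, so in our drawing the three edges lie in one face of $H_i$. Thus $H_i$ can be drawn in a disc with the three edges leaving through the boundary. By reflection, this can be done in either cyclic order. Contracting all the $H_i$ gives a planar graph, with the spokes inside the cycle and $ss'$ outside. Substituting the discs for the contracted nodes gives a plane drawing of $G-D$.

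Conversely, suppose that there is no cut edge between $z_{i-1}$ and $z_i$. Consider the bridges of $C$ in $G-D$ that lie in the networks. The *span* of such a bridge is the shortest subpath of the rail containing its attachments. Every rail edge between $z_{i-1}$ and $z_i$ lies in a span. Take a minimal family $B_1,\dots,B_j$ of bridges whose spans cover these edges, ordered from left to right.

No two of these bridges share an attachment, and none attaches at $z_{i-1}$ or $z_i$. Hence any two consecutive members of the sequence
$$w_{i-1}z_{i-1},\ B_1,\ \dots,\ B_j,\ w_iz_i$$
have attachments that alternate on $C$. They therefore lie on opposite sides of $C$ in every plane drawing. The two spokes are on opposite sides in our drawing of $G-D-ss'$, so they are on opposite sides in all its plane drawings. The ends of $ss'$ alternate with the ends of both spokes. Thus $G-D$ is nonplanar, and $(*)$ holds.

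We now identify the cut edges. The graph $N$ has one face between each cap and the rail and one between each stop edge and the rail. No segment borders these faces. Its other faces correspond to the points of the terms, with all copies of $O$ corresponding to the unbounded face. Deleting a segment merges the faces of its two end points. An edge is a cut edge exactly when the same face lies on both of its sides. So a rail edge between $z_{i-1}$ and $z_i$ is a cut edge of $N-D$ exactly when its two faces are a reached point $(0,\beta)$ of $\Delta_{i-1}$ and a reached point $(\alpha,0)$ of $\Delta_i$.

A rail edge whose faces are points $(0,\beta)$ and $(\alpha,0)$ has some position $\tau$ of $J_i$ in its interior. Step 2 gives $\alpha>\tau-1/3$ and $\beta>L-\tau-1/3$, so $\alpha+\beta\ge L$ by integrality. Moreover, if $(0,\beta)$ and $(\alpha,0)$ are points with $\alpha+\beta=L$, then they are the two faces at position $\tau=\alpha$. This proves (a) and the first claim of (b). For the second claim, apply Lemma 3 to every dissection and add. □

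### 3.2 Facets with One Crossing

For a dissection $\Delta$, let $G(\Delta)$ be the graph of the chain (stop, $\Delta$, stop). Only one spoke lies on the same side of $C$ as the stop edges. Drawing $ss'$ on that side, close to the path $sw_0w_1w_2s'$, shows that $G(\Delta)$ has crossing number one. By Lemma 4, a set of segments is planarizing exactly when it connects $O$, $A$ and $B$, and then its length is at least $2L$.

Call $\Delta$ *regular* if, for every corner $Z$, every point other than $Z$ is the start of a segment along which $\lambda_Z$ increases. A *deformation* of $\Delta$ is a triple of real functions $\mu_O,\mu_A,\mu_B$ on the points such that:

- their sum is constant;
- each $\mu_Z$ vanishes on the side opposite $Z$;
- each $\mu_Z$ is constant along every segment along which $\lambda_Z$ is constant.

Call $\Delta$ *rigid* if every deformation is a multiple of $\lambda$.

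**Lemma 5** *If $\Delta$ is regular and rigid, then $P_{pl}(G(\Delta))$ has a facet $c^Tx\le c(E)-2L$ with $c$ integral and $c_e=\ell_e$ for every segment $e$.*

**Proof:** Every segment lies on a cycle of $\Delta$. Hence the set of all segments remains planarizing when any one is removed, and the polytope $F$ of Lemma 2 is full dimensional. It suffices to show that $\ell^Ty\ge2L$ induces a facet of $F$.

By regularity, every point $v$ has a path to each corner $Z$ along which $\lambda_Z$ increases at every step. Call it a *$Z$-path*. Its length is $L-\lambda_Z(v)$. The other two coordinates never increase along it, so paths to different corners meet only in $v$. Three such paths, one to each corner, form a planarizing set of length $2L$.

Suppose that all these sets satisfy an equation $a^Ty=b$. By varying one path at a time, we see that all $Z$-paths from $v$ have the same $a$-weight $d_Z(v)$, and that $d_O+d_A+d_B=b$. Let $uv$ be a segment along which $\lambda_Z$ increases and $\lambda_{Z'}$ decreases from $u$ to $v$. Then
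$$d_Z(u)-d_Z(v)=a_{uv}=d_{Z'}(v)-d_{Z'}(u),$$
so the third function has equal values at $u$ and $v$. In particular, each $d_Z$ has a constant value $\kappa_Z$ on the side opposite $Z$, and the functions $\kappa_Z-d_Z$ form a deformation. By rigidity $a$ is a multiple of $\ell$, as required. □

**Theorem 1** *For every $d\ge1$ there is a cubic graph with crossing number one on $6d+18$ nodes whose planar subgraph polytope has a facet $c^Tx\le c(E)-2^{d+1}$ with integer coefficients that include $1,2,4,\dots,2^{d-1}$.*

**Proof:** Let $L=2^d$, and put $U_j=(2^j,0)$, $V_j=(0,2^j)$ and $W_j=(2^j,2^j)$. Dissect the triangle by drawing the triangles $U_jV_jW_j$ for $0\le j<d$. Each $W_j$ is the midpoint of $U_{j+1}V_{j+1}$. There are $6d+3$ segments and $3d+1$ cells, so (1) gives the number of nodes.

For $j<d$, the point $W_j$ is adjacent to $U_j$, $V_j$, $U_{j+1}$ and $V_{j+1}$. These segments and those on $OA$ and $OB$ show regularity. In a deformation put $u_j=\mu_A(U_j)$. Since $\mu_O$ is constant from $U_j$ to $V_j$, we have $\mu_B(V_j)=u_j$. Then $\mu_A(W_j)=\mu_B(W_j)=u_j$, and $\mu_O(W_j)=\mu_O(U_{j+1})$ gives $u_{j+1}=2u_j$. Thus $\mu=u_0\lambda$, and Lemma 5 applies. The segment $U_jU_{j+1}$ has length $2^j$. □

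**Theorem 2** *Let $b_1,\dots,b_m$ be positive integers and let $\Lambda=\sum_j(1+\log_2b_j)$. There is a cubic graph with crossing number one on $O(\Lambda^2)$ nodes whose planar subgraph polytope has a facet with integer coefficients in which $1,b_1,\dots,b_m$ are the coefficients of distinct edges.*

**Proof:** Binary expansion gives a set $M$ of $O(\Lambda)$ positive integers, containing 1 and all the $b_j$, in which every member except 1 is the sum of two members, possibly equal. Let $b_0$ be its largest member. Enlarge $M$ by the sums $b_0+b_1+\dots+b_j$ for $1\le j\le m$, and let $L$ be the last of these. Dissect the triangle by the lines $f=\sigma$, $g=\sigma$ and $f+g=\sigma$ for $\sigma\in M\setminus\{L\}$. There are $O(\Lambda^2)$ segments, and $OA$ contains distinct segments of lengths $1,b_1,\dots,b_m$.

An inner point lies on two lines of different directions, both of which continue through it. A point inside a side has that side and a line entering the triangle. A corner has its two sides. So the dissection is regular.

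In a deformation put $u_\sigma=\mu_A(\sigma,0)$ for $\sigma\in M$. The line $f+g=\sigma$ gives $\mu_B(0,\sigma)=u_\sigma$. If $\sigma$, $\sigma'$ and $\sigma+\sigma'$ are in $M$, then the three lines through $(\sigma,\sigma')$ give $u_{\sigma+\sigma'}=u_\sigma+u_{\sigma'}$. Hence $u_\sigma=\sigma u_1$ for all $\sigma\in M$, and the constant sum of the deformation is $u_L=Lu_1$. Every point lies on two lines or sides of different directions, which determine two of its coordinates and hence the third. Thus $\mu=u_1\lambda$, and Lemma 5 applies. □

By Lemma 2, the coefficients listed in both theorems also occur in a facet for every graph that contains a subdivision of the graph in question.

## 4 Quadratic Chvátal Rank

We now use a long chain of small dissections, each of which passes a number to the next and may halve it. We will show that integer weights of moderate size cannot follow this process without making linearly many errors.

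For an even integer $0<\alpha<L$, let $T(\alpha)$ be the dissection of Figure 1. Its points are the three corners and
$$U=(\tfrac\alpha2,0),\quad U'=(\alpha,0),\quad V=(0,\tfrac\alpha2),\quad V'=(0,\alpha),\quad W=(\tfrac\alpha2,\tfrac\alpha2).$$
It has five cells and twelve segments. The segment $AB$ has length $L$, the segments $U'A$ and $V'B$ have length $L-\alpha$, and the other nine have length $\alpha/2$.

```
B
|\
| \
|  \
V'  \
|\   \
| \   \
V--W   \
|\ |\   \
| \| \   \
O--U--U'--A
```
Figure 1: The dissection $T(\alpha)$

We need eleven trees of length $2L$ that connect $O$, $A$ and $B$. The first two are $S_1=\{OU,UU',U'A,AB\}$ and $S_2=\{OV,VV',V'B,AB\}$. Each of the others consists of $U'A$, $V'B$ and the four segments in Table 1.

Table 1: The trees $S_3,\dots,S_{11}$

| tree | segments | tree | segments |
|---|---|---|---|
| $S_3$ | $OU,UU',OV,VV'$ | $S_4$ | $OU,UU',UV,VV'$ |
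| $S_5$ | $OV,VV',UV,UU'$ | $S_6$ | $OV,VV',VW,WU'$ |
| $S_7$ | $OV,VW,WU',WV'$ | $S_8$ | $OV,VV',WU',WV'$ |
| $S_9$ | $OU,UW,WU',WV'$ | $S_{10}$ | $OU,UW,UU',WV'$ |
| $S_{11}$ | $OU,UU',WU',WV'$ | | |

**The graph.** Let $h\ge1$, $k=2h+1$ and $L=2^{k+1}$. For a word $\omega\in\{1,2\}^h$ put $m_{2j-1}=2$ and $m_{2j}=\omega_j$ for $1\le j\le h$. Define
$$\alpha_1=L/2,\qquad \alpha_{i+1}=L-\alpha_i/m_i\quad(1\le i<k).$$
Each $\alpha_i$ lies strictly between 0 and $L$ and is divisible by $2^{k+1-i}$, so it is even. Let $T_i=T(\alpha_i)$, and let $G_\omega$ be the graph of the chain (stop, $T_1,\dots,T_k$, stop). By (1) it has $18k+10=36h+28$ nodes.

**A random planarizing set.** Let $I_i$ be the set of three segments on the side $OA$ of $T_i$. Start with $I_1\cup\dots\cup I_k$ together with the side $OB$ of $T_k$. For $1\le i<k$, the thirteen *options at $i$* are the following replacements for $I_i\cup I_{i+1}$:

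(i) the set $I_i\cup I_{i+1}$ itself;

(ii) the set $I_i$, the segments of $T_i$ along $OB$ from $O$ to $(0,\alpha_i/m_i)$, and the segments $OU$ and $UU'$ of $T_{i+1}$;

(iii) one of the trees $S_1,\dots,S_{11}$ in $T_i$.

Every option has length $2L$ and reaches $A$ in $T_i$. The three kinds open junction $i+1$ at $(0,L)$, at $(\alpha_i/m_i,\alpha_{i+1})$ and at $(L,0)$, respectively.

Choose a parity uniformly at random. For each $i<k$ of that parity, choose an option uniformly and independently. These choices affect disjoint pairs of dissections. Every outcome $D$ has length $(k+1)L$ and is planarizing by Lemma 4(a).

Let $y^*$ be the expected incidence vector of $D$, and let $\chi$ be the incidence vector of $I_1$. Let $F$ be the convex hull of the incidence vectors of the sets $D\cup I$, where $D$ is an outcome and $I\subseteq I_1$. All these vectors are indexed by the segments, and $F\times\{0\}\subseteq Q(G_\omega)$.

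For an integer vector $a$ on the segments, define
$$\operatorname{loss}(a)=a^Ty^*-\min_{y\in F}a^Ty\ \ge0.$$
Put $Y_i=a(I_i)$, and let $X_i=a_{OU}+a_{UU'}$ in $T_i$. For $1\le i<k$, define the *errors*
$$e_i=Y_{i+1}-Y_i,\qquad e_i'=m_i(Y_{i+1}-X_{i+1})-X_i.\tag{2}$$
They all vanish when $a=\ell$.

**Lemma 6** *With $R=234\operatorname{loss}(a)$ we have*
$$\sum_{i<k}(|e_i|+|e_i'|)\le R\qquad\text{and}\qquad -R\le X_1\le Y_1+R.\tag{3}$$

**Proof:** Let $\rho_i$ be the difference between the largest and smallest $a$-weights of the options at $i$. Their mean exceeds their minimum by at least $\rho_i/13$. For a fixed parity, the cheapest options can be chosen simultaneously. Averaging over the two parities gives $\sum_i\rho_i\le26\operatorname{loss}(a)$.

In $T_i$ put $\bar X=a_{OV}+a_{VV'}$ and $\bar Y=\bar X+a_{V'B}$. The definitions of the trees give
$$a(S_1)-a(S_2)=Y_i-\bar Y,\qquad a(S_{11})-a(S_8)=X_i-\bar X,$$
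$$a(S_3)-a(S_4)+a(S_5)-a(S_6)+a(S_7)-a(S_8)+a(S_9)-a(S_{10})=a_{OV}-a_{VV'}.$$
Hence $|Y_i-\bar Y|\le\rho_i$, $|X_i-\bar X|\le\rho_i$ and $|2a_{OV}-\bar X|\le4\rho_i$. Comparing option (i) with $S_3$ gives $|Y_{i+1}-\bar Y|\le\rho_i$, so $|e_i|\le2\rho_i$.

Let $\zeta=\bar X$ if $m_i=1$, and $\zeta=a_{OV}$ if $m_i=2$. In both cases $|m_i\zeta-X_i|\le5\rho_i$. Comparing options (i) and (ii) gives $|Y_{i+1}-X_{i+1}-\zeta|\le\rho_i$, so $|e_i'|\le7\rho_i$. Since $9\cdot26=234$, the first claim follows.

With probability $1/26$, the outcome $D$ uses $S_2$ in $T_1$ and so avoids $I_1$. In that event $a(D)+a(I)\ge\min_Fa^Ty$ for every $I\subseteq I_1$. Thus $a(I)\ge-26\operatorname{loss}(a)$. Taking $I=\{OU,UU'\}$ and $I=\{U'A\}$ gives the second claim. □

The next lemma shows that, for a suitable word, small integers cannot have small errors. The reason is that they would give too short a description of the word.

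**Lemma 7** *For every $h\ge17$ there is a word $\omega\in\{1,2\}^h$ with the following property. If integers $X_i,Y_i$ $(1\le i\le k)$ with errors (2) satisfy (3) for a real number $R$, and $100R<Y_1$, then $R>h/40$ or $Y_1>2^{h/4}$.*

**Proof:** Put $\xi_j=\alpha_{2j+1}/L$. Then $\xi_0=1/2$, and
$$\xi_j=\xi_{j-1}/2\ \text{ if }\omega_j=1,\qquad \xi_j=1/2+\xi_{j-1}/4\ \text{ if }\omega_j=2.$$
By induction $0<\xi_j\le2/3$. Thus $\xi_j\le1/3$ if $\omega_j=1$, and $\xi_j>1/2$ if $\omega_j=2$.

Suppose that $\omega$ lacks the property, and take a counterexample, so that $R\le h/40$ and $100R<Y_1\le2^{h/4}$. Put $\theta_i=X_i-Y_1\alpha_i/L$. From (2),
$$\theta_{i+1}=(Y_{i+1}-Y_1)-(\theta_i+e_i')/m_i,$$
and so $|\theta_{i+1}|\le|\theta_i|/m_i+R$. Since $m_{2j-1}=2$, we get $|\theta_{2j+1}|\le|\theta_{2j-1}|/2+2R$. Also $|\theta_1|\le Y_1/2+R$. Therefore
$$|\theta_{2j+1}|\le2^{-j-1}Y_1+4R<Y_1/12\qquad\text{for }j\ge4.$$
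It follows that $|X_k|<Y_1$ and that, for $j\ge4$,
$$\omega_j=1\quad\text{if and only if}\quad X_{2j+1}<5Y_1/12.\tag{4}$$

We claim that $\omega$ is determined by its first three letters, $Y_1$, $X_k$ and the errors. These data give every $Y_i$. Once $X_{2j+1}$ is known for some $j\ge4$, (4) gives $\omega_j$, and then (2) gives $X_{2j}$ and $X_{2j-1}$. Starting from $X_k=X_{2h+1}$, we recover $\omega_h,\dots,\omega_4$.

There are 8 choices for the first three letters, at most $2^{h/4}$ for $Y_1$, and at most $2\cdot2^{h/4}$ for $X_k$. The errors form an integer vector with $4h$ entries and 1-norm at most $u=\lfloor h/40\rfloor$. The number of such vectors is at most
$$2^u\binom{4h+u}{u}\le(2\mathrm e\cdot161)^{h/40}\le2^{h/4}.$$
So at most $2^{3h/4+4}<2^h$ words lack the property. □

**Lemma 8** *Let $h\ge30000$, let $\omega$ be as in Lemma 7, and put $\hat y=y^*-2^{-3h/16}\chi$. Then $\ell^T\hat y\le(k+1)L-1$, and $\hat y\in F^{p,t}$ whenever $p\le2^{h/8}$ and $t\le h^2/320000$.*

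**Proof:** The first claim holds because $\ell^T\chi=L=2^{2h+2}$. For the second, put $\gamma=h/10^4\ge3$ and $y(\varepsilon)=y^*-\varepsilon\chi$. We begin with the following fact.

$(**)$ *If $2^{-3h/16}\le\varepsilon\le2^{-h/8}$, the vector $a$ is integral, and $a^Ty(\varepsilon)<\min_Fa^Ty$, then $\varepsilon Y_1>\gamma$.*

Indeed, the hypothesis says that $\operatorname{loss}(a)<\varepsilon Y_1$. As $\varepsilon\le1/23400$, the number $R$ of Lemma 6 satisfies $100R<Y_1$, and Lemma 7 applies. If $R>h/40$, then $\varepsilon Y_1>\operatorname{loss}(a)>h/9360>\gamma$. If $Y_1>2^{h/4}$, then $\varepsilon Y_1>2^{h/16}>\gamma$.

Let $\varepsilon_t=2^{-h/8}(1-1/\gamma)^t$. Since $(1-1/\gamma)^\gamma\ge1/4$, we have $\varepsilon_t\ge2^{-3h/16}$ for $t\le\gamma h/32=h^2/320000$. We show by induction that $y(\varepsilon_t)\in F^{p,t}$ in this range.

A vector $a$ with entries of absolute value at most $p$ has $\varepsilon_0Y_1\le3\le\gamma$. So $(**)$ gives the case $t=0$.

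For the inductive step, let $a^Ty\ge b$ be valid for $F^{p,t}$ with $a$ integral. Then $b\le a^Ty(\varepsilon_t)$ and $\lceil b\rceil\le\min_Fa^Ty$. If $a^Ty(\varepsilon_t)\ge\min_Fa^Ty$, then $a^Ty\ge\lceil b\rceil$ holds at $y(\varepsilon_t)$ and at $y^*$, and hence at the intermediate point $y(\varepsilon_{t+1})$. Otherwise $(**)$ gives
$$a^Ty(\varepsilon_{t+1})=a^Ty(\varepsilon_t)+\varepsilon_tY_1/\gamma>b+1>\lceil b\rceil.$$
This completes the induction. Finally, $\hat y$ lies between $y(\varepsilon_t)$ and $y^*$, so it belongs to $F^{p,t}$. □

**Theorem 3** *There is a constant $c>0$ such that, for every sufficiently large $n\equiv28\pmod{36}$, some cubic graph $G$ on $n$ nodes has a planarizing edge and the following property. For every graph $H$ containing a subdivision of $G$, including $G$ itself, some facet inequality of $Q(H)$ is not valid for $Q(H)^{p,t}$ for any $p\le2^{cn}$ and $t\le cn^2$.*

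**Proof:** Write $n=36h+28$ and take $G=G_\omega$ with $\omega$ as in Lemma 7. Choose $c$ so small that Lemma 8 covers the stated values of $p$ and $t$. Represent each segment by one edge on its leg in $H$. Let $v$ be 0 on the other edges of the subdivision and 1 on the edges outside it. Then $F\times\{v\}\subseteq Q(H)$, so $(\hat y,v)\in Q(H)^{p,t}$ by Lemmas 1 and 8.

If $(\hat y,v)$ were in $Q(H)$, then $\hat y$ would be a convex combination of incidence vectors of planarizing sets of segments of $G$. By Lemma 4(b), each of these has length at least $(k+1)L$, contrary to Lemma 8. Hence some facet of $Q(H)$ cuts off $(\hat y,v)$. □

**Theorem 4** *The largest Chvátal rank of the Kuratowski relaxation, over graphs with at most $n$ nodes that have a planarizing edge, is $\Theta(n^2)$. The same holds over the cubic graphs of this kind.*

**Proof:** The $t$-th closure of the Kuratowski relaxation contains $Q(G)^{1,t}$, so Theorem 3 gives the lower bound. A graph with a planarizing edge has at most $3n-5$ edges. The upper bound now follows from the theorem of Del Pia [6] that every polytope in $[0,1]^d$ has Chvátal rank $O(d^2)$. □

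## 5 Consequences for Branch-and-Cut

A branch-and-cut scheme need not generate every facet, since it can branch instead. We show that it must then branch many times.

Consider the problem of minimizing $w^Ty$ over planarizing sets, where $w$ is positive and integral, and let $w^*$ be the optimal value. Each branching fixes one edge variable to 0 or 1. For a branch node $\nu$, let $Q_\nu$ be the face of $Q(G)$ given by its fixed variables. Call a complete branch-and-cut tree *$(p,t)$-bounded* if:

- the feasible region of the linear program at $\nu$ contains $Q_\nu^{p,t}$ whenever $Q_\nu$ is nonempty;
- the linear program at every leaf is infeasible or has value greater than $w^*-1$.

The first condition allows all globally or locally valid cuts with integer coefficients up to $p$, followed by Chvátal–Gomory derivations of total depth at most $t$. The second covers pruning by integrality and by bound, even with a perfect primal heuristic. The Euler, Kuratowski, extended subdivision and 3-star subdivision cuts all fall under $p=2$ and $t=0$.

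The proof below takes many independent copies of one hard instance, a familiar device for branch-and-bound (see, for example, [2]).

**Theorem 5** *There is a constant $c>0$ with the following property. If $\sqrt t+\log_2(2p)\le cn$, then there is a weighted cubic graph with at most $n$ nodes and a planarizing edge for which every $(p,t)$-bounded tree has at least*
$$2^{\,cn/(\sqrt t+\log_2(2p))}$$
*leaves.*

**Proof:** Let $h=\lceil\max\{30000,\ 8\log_2p,\ 566\sqrt t\}\rceil$, and let $\omega$ be as in Lemma 7. Form a chain from $q$ copies of $T_1,\dots,T_k$, with a stop at each end and between consecutive copies. By (1) its graph has $q(36h+22)+6$ nodes. Take the largest $q$ for which this is at most $n$. If $c$ is small enough, then $q\ge1$ and $q=\Omega(n/(\sqrt t+\log_2(2p)))$.

Give each segment its length as weight, and give every other edge the weight $q(k+1)L$. Choose the random set of Section 4 independently in each copy, and let $D$ be the union. By Lemma 4, $D$ is optimal and $w^*=q(k+1)L$.

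Call a segment $e$ *undecided* if $0<y_e^*<1$. The segments of $I_1$ are undecided, so every vertex of $F$ agrees with $y^*$ on all segments that are not. Each $y^*_e$ is a multiple of $1/26$. Hence the variable of an undecided segment takes either given value with probability at most $25/26$.

Let $\nu$ be a leaf whose fixed variables agree with some outcome $D$. We claim that $\nu$ fixes an undecided segment in every copy. Suppose that it fixes none in some copy, and let $v$ be the incidence vector of $D$ outside the segments of that copy. Then $F\times\{v\}\subseteq Q_\nu$ by Lemma 4(a). By Lemmas 1 and 8, the point $(\hat y,v)$ is feasible for the linear program at $\nu$ and has weight at most $w^*-1$. This is impossible at a leaf.

The copies are independent, so $D$ agrees with any given leaf with probability at most $(25/26)^q$. It always agrees with some leaf. Thus there are at least $(26/25)^q$ leaves. □

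## 6 Conclusions

A planarizing edge does not make the planar subgraph polytope simple. One crossing already permits any list of coefficients, and one planarizing edge permits the largest order of Chvátal rank that the dimension allows. For any fixed $p$, branch-and-cut with coefficients in $\{0,\dots,p\}$ and branching on edges needs $2^{\Omega(n)}$ branch nodes on some weighted cubic graphs with a planarizing edge. These are worst-case statements about exact solution, and they are consistent with the savings that Hicks [9] observed on test instances.

Three questions remain. The graphs of Theorem 3 are drawn with many crossings, all on one edge, and we do not know whether crossing number one permits quadratic rank. The word in Lemma 7 comes from counting, and an explicit choice would be of interest. Finally, our facets extend to larger graphs by sequential lifting, which may give positive coefficients to the added edges. We do not know whether facets of quadratic rank can be zero-lifted to every supergraph.
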